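\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Pac}{\mathcal P_2^{\rm ac}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\diam}{diam}

\title{Linear convergence of the fixed-point iteration for\\
Wasserstein barycenters beyond the Gaussian case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed-point iteration of \'Alvarez-Esteban et al.\ (2016) computes a
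Wasserstein barycenter by repeatedly averaging optimal transport maps. It
converges linearly for Gaussian measures. For general measures, the available
theory gives no rate and does not identify the limit. We prove two linear
convergence theorems for the unmodified iteration in a nonparametric setting.
First, a smooth nondegenerate barycenter attracts a Sobolev neighborhood at the
asymptotic rate $\bigl(\frac{\kappa-1}{\kappa+1}\bigr)^2$, where $\kappa$ is the
condition number of its optimal maps. This rate is dimension-free and sharp.
Second, suppose that the barycenter has a density bounded above and below on a
convex set, and that $\kappa$ is close enough to one. Then the iteration
converges linearly from every absolutely continuous initial measure and has no
other absolutely continuous fixed point. The second theorem needs no further
smoothness, covers an open set of inputs, and tolerates estimation error. It
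rests on a scale-invariant stability inequality for optimal transport plans.
\end{abstract}

\section{Introduction}\label{sec-intro}

Averaging probability distributions is a basic operation in machine learning. It
is used to summarize images \cite{CD14}, to merge posterior distributions
\cite{SLD18}, and to construct fair predictors \cite{Chz20}. Let $\Pac$ be the set
of absolutely continuous probability measures on $\R^d$ with finite second
moment. Given inputs $\nu_1,\dots,\nu_N\in\Pac$ and positive weights $\lambda_i$
that sum to one, the \emph{Wasserstein barycenter} \cite{AC11} is the unique
minimizer of
\[
F(\mu)=\frac12\sum_{i=1}^N\lambda_iW_2^2(\mu,\nu_i).
\]
Write $T_{\mu\to\nu}$ for the optimal map from $\mu$ to $\nu$. We study the
\emph{fixed-point iteration}
\begin{equation}\label{eq-iter}
\mu_{k+1}=G(\mu_k),\qquad
G(\mu)=\Bigl(\sum_{i=1}^N\lambda_iT_{\mu\to\nu_i}\Bigr)_\#\mu ,
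\end{equation}
introduced in \cite{ABCM16,ZP19}. It is Wasserstein gradient descent on $F$ with
unit step size. The map $G$ preserves $\Pac$, and the barycenter is one of its
fixed points \cite{ABCM16}. However, $F$ is not displacement convex, and $G$ can
have other fixed points.

Our results are stated in terms of the following nondegeneracy condition. We call
$\mu^*$ a \emph{$\kappa$-regular fixed point} if it has a density $\rho$ with
$0<a\le\rho\le b$ on a bounded connected open set $\Omega$ and $\rho=0$ elsewhere,
and if there are convex functions $\varphi_i:\R^d\to\R$ and numbers $\alpha_i>0$
such that
\begin{equation}\label{eq-regular}
\nu_i=(\nabla\varphi_i)_\#\mu^*,\qquad
\alpha_iI\le\nabla^2\varphi_i\le\kappa\alpha_iI\ \text{ on }\R^d,\qquad
\sum_i\lambda_i\nabla\varphi_i=\id\ \text{ on }\Omega .
\end{equation}
The Hessian bounds are understood in the sense of distributions. The last
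identity is the fixed-point equation, so it is automatic for the barycenter.
Conversely, if it holds on all of $\R^d$, then $\mu^*$ is the barycenter
\cite{AC11}. This is the case in the template deformation model, in which the
inputs are centered deformations of an unknown density \cite{ZP19,KELB22}.

Our first result holds for every condition number.

\begin{theorem}[Local linear convergence]\label{thm-local}
Let $\mu^*$ be a $\kappa$-regular fixed point with $\partial\Omega$ smooth,
$\rho\in C^\infty(\overline\Omega)$ and $\varphi_i\in C^\infty(\R^d)$. Fix an
integer $s>d/2+1$ and a number $\theta$ with
\[
q:=\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^2<\theta<1 .
\]
There are $\delta>0$ and $C<\infty$ such that, if $\mu_0=(X_0)_\#\mu^*$ with
$\|X_0-\id\|_{H^s(\Omega)}<\delta$, then
\begin{equation}\label{eq-local}
W_2(\mu_k,\mu^*)\le C\theta^k\|X_0-\id\|_{H^s(\Omega)}\qquad(k\ge0).
\end{equation}
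Moreover, $\mu_k=(S_k)_\#\mu^*$ for maps $S_k$ such that
$\|S_k-\id\|_{C^1(\overline\Omega)}$ obeys the same bound.
\end{theorem}

The rate $q$ does not depend on $d$, $N$, $\Omega$ or $\rho$, although $\delta$ and
$C$ may. Remark~\ref{rem-sharp} shows that $q$ cannot be lowered for any $\kappa$.

The general theory of \eqref{eq-iter} has so far been qualitative. The iterates
are precompact, and each limit point is a fixed point. They therefore converge to
the barycenter \emph{provided that} the fixed point is unique \cite{ABCM16,ZP19}.
Chewi, Maunu, Rigollet and Stromme \cite{CMRS20} obtained the first linear rate.
They established a Polyak--{\L}ojasiewicz (PL) inequality for Gaussian inputs
and iterates, and only an integrated version of it for general measures. These
works leave three questions open for nonparametric inputs:
(i) whether the barycenter attracts nearby initial measures, and at what rate;
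(ii) when the fixed point is unique; and
(iii) whether a PL inequality and a linear rate can hold from an arbitrary start.

Theorem~\ref{thm-local} answers (i) for smooth regular barycenters. The obstacle
in (ii) and (iii) is that $G$ does not smooth. An iterate may have holes, and its
optimal maps may be discontinuous, even when it is very close to $\mu^*$ in
$W_2$. Our second result allows for such iterates. It also allows the inputs to be
replaced by estimates, as they are in practice.

\begin{theorem}[Global linear convergence]\label{thm-global}
For $\theta\in(0,1)$ and $\Lambda\ge1$ there are $\kappa_0>1$ and $C<\infty$,
depending only on $d,\Lambda,\theta$, for which the following holds. Let $\mu^*$
be a $\kappa$-regular fixed point with $\kappa\le\kappa_0$. Assume that $\Omega$
is convex, $(\diam\Omega)^d\le\Lambda|\Omega|$ and $b\le\Lambda a$. Then $\mu^*$
is the barycenter and is the only fixed point of $G$ in $\Pac$. For every
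$\mu_0\in\Pac$,
\begin{equation}\label{eq-global}
W_2(\mu_k,\mu^*)\le5\,\theta^{k-1}W_2(\mu_0,\mu^*)\qquad(k\ge1).
\end{equation}
If the iteration is run instead with inputs $\hat\nu_i\in\Pac$ whose densities
are at most $\Lambda b\alpha_i^{-d}$, then \eqref{eq-global} holds with
$C\sum_i\lambda_iW_2(\hat\nu_i,\nu_i)$ added to its right-hand side.
\end{theorem}

The corresponding PL inequality is given in Remark~\ref{rem-PL}, and estimation
from samples is discussed in Remark~\ref{rem-sampling}. The hypotheses of
Theorem~\ref{thm-global} concern the unknown measure $\mu^*$, but they follow
from an open condition on the inputs alone.

\begin{corollary}[An open set of inputs]\label{cor-open}
Let $\nu$ be a probability measure with a smooth positive density on the closure
of a smooth, bounded, uniformly convex domain. Fix $\theta\in(0,1)$ and an integer
$s>d/2+2$. There is $\varepsilon>0$ such that, for any $N$, any weights, and any
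inputs $\nu_i=(R_i)_\#\nu$ with $\|R_i-\id\|_{C^{s+2}(\R^d)}\le\varepsilon$, the
barycenter $\mu^*$ satisfies \eqref{eq-global} for every $\mu_0\in\Pac$.
\end{corollary}

Thus (ii) and (iii) have positive answers for nearly isotropic deformations. We
do not settle them for large $\kappa$; see Section~\ref{sec-conclusion}.

\section{Related work}

\paragraph{General inputs.}
The iteration \eqref{eq-iter} is the continuous counterpart of the free-support
method of \cite{CD14}, and it underlies the neural solver of \cite{KELB22}. The
qualitative theory of \cite{ABCM16,ZP19} has been extended to stochastic updates
\cite{BFRT25} and to other costs \cite{TDG25}. Rates for general inputs are known
for different algorithms. For example, Xu, Zhu and Chen \cite{XZC26} prove a
sublinear best-iterate bound for mirror descent.

\paragraph{Structured families.}
In dimension one, \eqref{eq-iter} terminates after a single step. For Gaussians
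it reduces to a matrix iteration, which converges linearly \cite{CMRS20};
dimension-free rates for Gaussian gradient descent were obtained in
\cite{ACGS21}. Recent extensions to unbalanced and $p$-Bures--Wasserstein
barycenters \cite{YZ26,Sra26} also concern matrix iterations. To our knowledge,
no linear rate for \eqref{eq-iter} has been published for an open set of
densities in dimension $d\ge2$.

\paragraph{Stability of optimal plans.}
A nearly optimal plan is close to the optimal one when the optimal map is
Lipschitz \cite{Gig11,LN21}. Without that assumption one can use Carlier's
remainder in the Fenchel--Young inequality \cite{Car23}, together with the
integral bounds of Carlier, Delalande and M\'erigot \cite{CDM25} on the
oscillation of a subdifferential. This measures the error against the diameter
of the supports. A linear rate requires measuring it against the transport
distance, which tends to zero. Proposition~\ref{prop-stability} achieves this by
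localizing both tools at a spatially varying scale. That scale is controlled by
the monotonicity argument behind $L^\infty$ transport estimates \cite{BJR07}.

\paragraph{Comparison with other local analyses.}
Seo, Shin, Monmarch\'e and Choi \cite{SSMC26} prove local stability of Langevin
descent--ascent by combining coercivity of a Wasserstein Hessian at equilibrium
with Sobolev stability of optimal maps; see also Wang and Chizat \cite{WC26}.
Section~\ref{sec-local} uses the same two ingredients. In those works a diffusion
supplies both the spectral gap and the regularity of the trajectory. Here there
is no diffusion, so we prove the gap directly in Sobolev spaces. Linearized
Monge--Amp\`ere equations were applied to entropically penalized barycenters in
\cite{CEK21}, and the derivative of the polar factorization is studied in
\cite{Loe05}. The finite-dimensional analogue of Theorem~\ref{thm-local} is the
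local convergence of averaged projections \cite{LLM09}.

\section{Local convergence: proof of Theorem~\ref{thm-local}}\label{sec-local}

Throughout this section the hypotheses of Theorem~\ref{thm-local} are in force.
Put $A_i=\nabla^2\varphi_i$. Differentiating the fixed-point equation gives
\begin{equation}\label{eq-sum}
\sum_i\lambda_iA_i=I\quad\text{on }\overline\Omega .
\end{equation}
In $L^2(\mu^*;\R^d)$, let $\cT=\{\nabla f:f\in H^1(\Omega)\}$ and let $\cV$ be its
orthogonal complement. Thus $\cV$ consists of the fields $w$ with
$\nabla\cdot(\rho w)=0$ that are tangent to $\partial\Omega$. Let $P$ be the
orthogonal projection onto $\cV$. We write $\cT^k$ and $\cV^k$ for the
intersections of these spaces with $H^k=H^k(\Omega;\R^d)$.

\subsection{Heuristic description of the contraction mechanism}

This subsection is only a guide; the proofs are in the next one.

\medskip\noindent\textbf{(1) Lagrangian viewpoint.}
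Write $\mu=X_\#\mu^*$. By polar factorization \cite{Bre91},
$T_{\mu\to\nu_i}\circ X$ is the $L^2$ projection of $X$ onto the set of maps with
law $\nu_i$. The iteration averages these $N$ projections. It fixes every map that
preserves $\mu^*$, so contraction can only occur in the transverse directions
$\cT$.

\medskip\noindent\textbf{(2) Hessian at the fixed point.}
Formally, the Hessian of $F$ at $\mu^*$ in a direction $\xi\in\cT$ is
\[
\int\Bigl(I-\sum_i\lambda_iA_i\Bigr)\xi\cdot\xi\,d\mu^*
+\sum_i\lambda_i\min_{w\in\cV}\int A_i(\xi-w)\cdot(\xi-w)\,d\mu^* .
\]
At other measures, the analogue of the first term is what makes $F$ nonconvex.
At $\mu^*$ it vanishes by \eqref{eq-sum}. The second term is coercive because
$\xi$ is orthogonal to $\cV$.

\medskip\noindent\textbf{(3) No loss of derivatives.}
The linearization is accurate in $H^s$ rather than in $L^2$. We therefore need
the iteration to be differentiable from $H^s$ to itself, and we need its
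derivative to have the same spectral gap on $H^s$ as on $L^2$.

\subsection{From the spectral gap to local linear convergence}

The standard facts (F1)--(F5) used below are stated in
Appendix~\ref{app-prelim}. For $\xi\in L^2$, let $\cH_i\xi$ be the unique gradient
$\nabla g_i$ such that
\begin{equation}\label{eq-Hi}
\xi-A_i^{-1}\nabla g_i\in\cV ,
\end{equation}
and put $\cH=\sum_i\lambda_i\cH_i$. By (F1), the operators $\cH_i$ and $P$ are
bounded on every $H^k$. Note that $\cH$ takes values in $\cT$ and vanishes on
$\cV$.

\begin{lemma}[Spectral gap in Sobolev spaces]\label{lem-gap}
For every integer $k\ge0$, the spectrum of $\cH$ on the complexification of
$\cT^k$ is contained in $[1-q,1]$.
\end{lemma}

\begin{proof}
Let $z\in\C\setminus[1-q,1]$ and $\nabla h\in\cT^k$. The equation
$(\cH-z)\nabla f=\nabla h$ is equivalent to the following system for
$(f,g_1,\dots,g_N)$, with arbitrary test functions $\chi_0,\dots,\chi_N\in H^1$:
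\begin{align}
\int\Bigl(\sum_i\lambda_i\nabla g_i-z\nabla f-\nabla h\Bigr)
 \cdot\nabla\bar\chi_0\,d\mu^*&=0,\label{eq-a}\\
\int\bigl(A_i^{-1}\nabla g_i-\nabla f\bigr)\cdot\nabla\bar\chi_i\,d\mu^*&=0,
 \qquad1\le i\le N.\label{eq-b}
\end{align}
We rewrite this as a system with a pointwise coercive coefficient matrix. Then
(F1) gives a unique solution modulo constants, with
$\|\nabla f\|_{H^k}\le C\|\nabla h\|_{H^k}$, which proves the lemma. For
$p_1,\dots,p_N\in\C^d$, put $Q(p)=\sum_i\lambda_iA_i^{-1}p_i\cdot\bar p_i$.

\smallskip\noindent\emph{Case 1: $z\notin[0,1]$.}
Equation \eqref{eq-a} says that
$\nabla f=z^{-1}(\sum_i\lambda_i\nabla g_i-\nabla h)$. Insert this into
\eqref{eq-b} and sum with weights $\lambda_i$. The result is a system for
$(g_i)$ whose pointwise quadratic form is
\[
Q(p)-z^{-1}|v|^2,\qquad v=\sum_i\lambda_ip_i .
\]
By Cauchy--Schwarz and \eqref{eq-sum},
$|v|^2=\sum_i\lambda_iA_i^{-1/2}p_i\cdot A_i^{1/2}\bar v\le Q(p)^{1/2}|v|$.
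Hence the form equals $(1-t/z)Q(p)$ for some $t\in[0,1]$. The segment
$\{1-t/z:0\le t\le1\}$ does not contain $0$. After multiplication by a suitable
unit complex number, its real part is bounded below by a positive constant.

\smallskip\noindent\emph{Case 2: $0\le z<1-q$.}
Put $c_i=2\kappa\alpha_i/(1+\kappa)$ and use the unknowns $f$ and $g_i-c_if$.
Test the $i$th equation in \eqref{eq-b} with $\chi_i-c_i\chi_0$, multiply it by
$\lambda_i$, and add all of these to \eqref{eq-a}. Both substitutions are
invertible. With $p_0=\nabla f$ and $p_i=\nabla(g_i-c_if)$, the pointwise
quadratic form is
\[
\Bigl(\sum_i\lambda_i(2c_iI-c_i^2A_i^{-1})-zI\Bigr)p_0\cdot\bar p_0+Q(p)
+\sum_i\lambda_i\bigl(J_ip_i\cdot\bar p_0-J_ip_0\cdot\bar p_i\bigr),
\]
where $J_i=I-c_iA_i^{-1}$. The last sum is purely imaginary, because $J_i$ is real
and symmetric. For $t\in[\alpha_i,\kappa\alpha_i]$ we have $(1-c_i/t)^2\le q$, and so
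\[
2c_i-c_i^2/t=t-t(1-c_i/t)^2\ge(1-q)t .
\]
By \eqref{eq-sum}, the real part of the form is at least $(1-q-z)|p_0|^2+Q(p)$.
\end{proof}

We next differentiate the optimal maps. Let $\cD$ be the set of $H^s$
diffeomorphisms of $\overline\Omega$ that preserve $\mu^*$. By (F3), it is a
submanifold of $H^s$ near $\id$, with tangent space $\cV^s$. Write
$(\nabla X)_{lj}=\partial_jX^l$ and define
\[
B(X,Y)=P\bigl((\nabla X)^{\top}Y\bigr).
\]
Since $P\nabla(X\cdot Y)=0$, we have $B(X,Y)=-B(Y,X)$.

\begin{lemma}[Differentiability of the optimal maps]\label{lem-diff}
There are a neighborhood $U$ of $\id$ in $H^s$ and $C^1$ maps $Y_i:U\to H^s$ such
that, for $X\in U$, the measure $\mu=X_\#\mu^*$ is absolutely continuous and
$Y_i(X)=T_{\mu\to\nu_i}\circ X$. Moreover,
\[
Y_i(Z)=\nabla\varphi_i\circ Z\quad(Z\in\cD\cap U),\qquad
DY_i(\id)\,\xi=A_i\xi-\cH_i\xi .
\]
\end{lemma}

\begin{proof}
We omit the index $i$ on $\varphi$, $A$, $\alpha$ and $Y$.

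\smallskip\noindent\emph{Step 1. The form $B$ is bounded from $H^s\times H^s$ to $\cV^s$.}
Let $X,Y$ be smooth and $w=B(X,Y)$. Since $H^{s-1}$ is an algebra and $P$ is
bounded on it, $\|w\|_{H^{s-1}}\le C\|X\|_{H^s}\|Y\|_{H^s}$. The field $w$ is
smooth and tangent to the boundary, and
\[
\nabla\cdot w=-w\cdot\nabla\log\rho,\qquad
\partial_kw_j-\partial_jw_k=\partial_jX\cdot\partial_kY-\partial_kX\cdot\partial_jY .
\]
Both right-hand sides are bounded in $H^{s-1}$ by $C\|X\|_{H^s}\|Y\|_{H^s}$. The
claim follows from (F2) and density.

\smallskip\noindent\emph{Step 2. The implicit function.}
Consider the equation
\begin{equation}\label{eq-IFT}
B(X,\nabla\varphi\circ Z)=0,\qquad X\in H^s,\ Z\in\cD .
\end{equation}
Its left-hand side is a $C^1$ map into $\cV^s$, by Step 1 and (F3). It vanishes
when $X=Z$, because
$(\nabla Z)^\top(\nabla\varphi\circ Z)=\nabla(\varphi\circ Z)$. By antisymmetry,
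its derivative at $(\id,\id)$ is $(\xi,w)\mapsto P(Aw-A\xi)$.

The operator $w\mapsto P(Aw)$ is injective on $\cV^s$, since $A\ge\alpha I$. It is
also surjective: given $v\in\cV^s$, (F1) provides $\nabla g\in\cT^s$ with
$w:=A^{-1}(v+\nabla g)\in\cV^s$, and then $P(Aw)=v$. The implicit function theorem
gives a locally unique $C^1$ solution $Z(X)$ of \eqref{eq-IFT}, with $Z(X)=X$ for
$X\in\cD$. Put $Y(X)=\nabla\varphi\circ Z(X)$.

If $w=DZ(\id)\xi$, then $w\in\cV$ and $A(\xi-w)$ is a gradient. By \eqref{eq-Hi}
this gradient is $\cH_i\xi$. Thus $DY(\id)\xi=Aw=A\xi-\cH_i\xi$.

\smallskip\noindent\emph{Step 3. Optimality.}
The map $Y=Y(X)$ pushes $\mu^*$ to $\nu_i$. By \eqref{eq-IFT},
$(\nabla X)^\top Y=\nabla u$ for some $u\in C^1(\overline\Omega)$. Any two points
$x,x'\in\overline\Omega$ are joined in $\overline\Omega$ by a path $\gamma$ of
length at most $C|x-x'|$. Along this path,
\[
u(x')-u(x)-Y(x)\cdot\bigl(X(x')-X(x)\bigr)
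=\int_0^1\bigl(Y(\gamma_t)-Y(x)\bigr)\cdot\nabla X(\gamma_t)\dot\gamma_t\,dt .
\]
For $(X,Y)=(\id,\nabla\varphi)$ this quantity is at least
$\frac\alpha2|x-x'|^2$. For nearby $(X,Y)$, the integral changes by at most
\[
C\bigl(\|X-\id\|_{C^1}+\|Y-\nabla\varphi\|_{C^1}\bigr)|x-x'|^2 .
\]
Since $H^s\hookrightarrow C^1$, it stays nonnegative if $U$ is small. Summing over
cycles shows that $\{(X(x),Y(x)):x\in\overline\Omega\}$ is cyclically monotone.
The plan $(X,Y)_\#\mu^*$ is therefore optimal. Finally, $X$ is bi-Lipschitz when
$U$ is small, so $\mu$ is absolutely continuous and its optimal plan is unique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-local}]
Put $\Gamma=\sum_i\lambda_iY_i$. By Lemma~\ref{lem-diff} and \eqref{eq-sum},
\[
G(X_\#\mu^*)=\Gamma(X)_\#\mu^*,\qquad
\Gamma(Z)=Z\ \ (Z\in\cD\cap U),\qquad D\Gamma(\id)=I-\cH .
\]
Near $\id$, the manifold $\cD$ is a graph $\{\id+v+\sigma(v):v\in\cV^s\}$, where
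$\sigma$ takes values in $\cT^s$, $\sigma(0)=0$ and $D\sigma(0)=0$. Use the
coordinates $X=\id+v+\sigma(v)+\xi$ with $(v,\xi)\in\cV^s\times\cT^s$. In these
coordinates $\Gamma$ is a $C^1$ map $(v,\xi)\mapsto(v^+,\xi^+)$. It fixes every
$(v,0)$, and its derivative at the origin is $(v,\xi)\mapsto(v,(I-\cH)\xi)$.

By Lemma~\ref{lem-gap}, $I-\cH$ has spectral radius at most $q$ on $\cT^s$. Hence
$\cT^s$ has an equivalent norm $|\cdot|_*$ in which the operator norm of $I-\cH$
is less than $\theta$. Integrating the derivative from $(v,0)$ to $(v,\xi)$, we
find $\varepsilon>0$ such that
\[
|\xi^+|_*\le\theta|\xi|_*,\qquad\|v^+-v\|_{H^s}\le|\xi|_*
\qquad\text{whenever }\|v\|_{H^s},\,|\xi|_*\le\varepsilon .
\]
Choose $\delta$ so that $\|v_0\|_{H^s}+|\xi_0|_*/(1-\theta)\le\varepsilon$. By
induction, the iterates $X_k=\Gamma^k(X_0)$ stay in this region, and
$|\xi_k|_*\le\theta^k|\xi_0|_*$.

Now $X_k=Z_k+\xi_k$, where $Z_k\in\cD$ is uniformly close to $\id$ in $C^1$. Thus
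$\mu_k=(S_k)_\#\mu^*$ with $S_k=\id+\xi_k\circ Z_k^{-1}$, and
\[
W_2(\mu_k,\mu^*)\le\|S_k-\id\|_{C^1}\le C|\xi_k|_*\le C\theta^k\|X_0-\id\|_{H^s}.
\qedhere
\]
\end{proof}

\section{Global convergence: proof of Theorem~\ref{thm-global}}\label{sec-global}

The idea is to pull every input back to $\mu^*$ through $(\nabla\varphi_i)^{-1}$.
The $N$ optimal plans of one iteration then become $N$ plans from $\mu$ to
$\mu^*$, each optimal up to a factor $\kappa$. We show that such a plan differs
from the optimal one by a small \emph{fraction} of $W_2(\mu,\mu^*)$. This needs an
upper bound on the density of $\mu$, which the iteration supplies, and no lower
bound.

In this section $X,Y,Z$ are random vectors, and $\|X\|^2=\E|X|^2$.

\begin{proposition}[Relative stability of optimal plans]\label{prop-stability}
Let $\Omega$ be bounded, open and convex, with $(\diam\Omega)^d\le\Lambda|\Omega|$.
Let $\nu\in\Pac$ have density at least $a>0$ on $\Omega$ and zero elsewhere. Let
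$\mu\in\Pac$ have density at most $\Lambda a$. Put $T=T_{\mu\to\nu}$ and
$W=W_2(\mu,\nu)$. For every $\eta>0$ there is $K=K(d,\Lambda,\eta)$ such that every
coupling $(X,Y)$ of $\mu$ and $\nu$ satisfies
\begin{equation}\label{eq-stability}
\|Y-T(X)\|^2\le\eta^2W^2+K\bigl(\|X-Y\|^2-W^2\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Constants $C$ depend only on $d$ and $\Lambda$. Write
$S=T_{\nu\to\mu}=\nabla\Psi$, where $\Psi$ is convex, lower semicontinuous, finite
on $\Omega$, and equal to $+\infty$ outside $\overline\Omega$. Its conjugate
$\Phi=\Psi^*$ is finite on $\R^d$, all subgradients of $\Phi$ lie in
$\overline\Omega$, and $T=\nabla\Phi$. The function
$g(x,y)=\Phi(x)+\Psi(y)-x\cdot y$ is nonnegative and vanishes on the graph of
$T$. Hence
\begin{equation}\label{eq-gap}
\E\,g(X,Y)=\tfrac12\bigl(\|X-Y\|^2-W^2\bigr).
\end{equation}
Let $\pi$ be the nearest-point projection onto $\overline\Omega$, and put
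$\tau(x)=|x-\pi(x)|$. Both $\pi$ and $\tau$ are $1$-Lipschitz. Fix parameters
$M\ge1$ and $L\ge12$.

\smallskip\noindent\emph{Step 1. A local length scale.}
Call a pair $(x',y')$ \emph{admissible} if $y'\in\partial\Phi(x')$ and the number
$t=|y'-\pi(x')|$ satisfies $t>0$ and $\tau(x')\le Mt$. Define
\[
r(x)=\sup_{(x',y')\ \text{admissible}}\bigl(|y'-\pi(x')|-|x-x'|\bigr)_+ ,
\]
with $r=0$ if there is no admissible pair. The function $r$ is $1$-Lipschitz. It
has compact support, because $t\le\diam\Omega$. Distinguishing whether or not
$(x,y)$ is admissible gives
\begin{equation}\label{eq-majorant}
|y-\pi(x)|\le R(x):=r(x)+\tau(x)/M
\qquad\text{for all }x\in\R^d,\ y\in\partial\Phi(x).
\end{equation}
The function $R$ is $2$-Lipschitz. We claim that
\begin{equation}\label{eq-rL2}
\int_{\R^d}r^2\,dx\le CM^{4d}\,W^2/a .
\end{equation}

Let $(x',y')$ be admissible, with $p=\pi(x')$, $t=|y'-p|$ and $m=(p+y')/2$. Put
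$V=\{z\in\Omega:|z-m|\le t/(16M)\}$. By convexity, $V$ contains the image of
$\Omega$ under the homothety with center $m$ and ratio $t/(16M\diam\Omega)$. Thus
$|V|\ge\Lambda^{-1}(t/16M)^d$. For $z\in V$, the inequality
$(x'-p)\cdot(y'-p)\le0$ gives
\[
(x'-p)\cdot(y'-z)\le Mt\,|z-m|\le\frac{t^2}{16}.
\]
We also have
\[
(p-z)\cdot(y'-z)=|z-m|^2-\frac{t^2}4\le\frac{t^2}{256}-\frac{t^2}4 .
\]
For almost every $z\in V$, monotonicity of $\partial\Phi$ gives
$(x'-S(z))\cdot(y'-z)\ge0$. Subtracting the two previous bounds, we obtain
$(z-S(z))\cdot(y'-z)\ge t^2/8$. Since $|y'-z|\le t$, it follows that
$|S(z)-z|\ge t/8$.

If $|x-x'|<t$, then $V$ lies in the ball $B_{3Mt}(x)$. The average of
$f=|S-\id|\mathbf 1_\Omega$ over that ball is therefore at least $t/(CM^{2d})$. So
$r$ is at most $CM^{2d}$ times the Hardy--Littlewood maximal function of $f$. The
maximal theorem in $L^2$ \cite[Ch.~I]{Ste70} and the bound $\int f^2\,dx\le W^2/a$
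prove \eqref{eq-rL2}.

\smallskip\noindent\emph{Step 2. Oscillation below that scale.}
On the set $\Sigma=\{r>\tau/M\}$, put
\[
h(x)=r(x)/L,\qquad \omega(x)=\diam\partial\Phi\bigl(B_{h(x)}(x)\bigr).
\]
We claim that
\begin{equation}\label{eq-osc}
\int_\Sigma\omega^2\,d\mu\le CM^{4d}W^2/L .
\end{equation}
By \eqref{eq-majorant}, each point of $\partial\Phi(B_{h(x)}(x))$ is within
$R(x)+3h(x)\le\frac94r(x)$ of $\pi(x)$. Hence $\omega\le5r$ on $\Sigma$. Combining
this with (F4) gives
\begin{equation}\label{eq-osc2}
\omega(x)^2\le C\,r(x)\,h(x)^{1-d}\,\Delta\Phi\bigl(B_{3h(x)}(x)\bigr),
\end{equation}
where $\Delta\Phi$ is a nonnegative measure.

Let $\zeta=(2r-\tau/M)_+$. Suppose that $x\in\Sigma$ and $|z-x|<3h(x)\le r(x)/4$.
Then
\[
\tfrac34r(x)\le r(z)\le\tfrac54r(x),\qquad
\tau(z)/M\le\tfrac54r(x)\le\tfrac53r(z),
\]
so $\zeta(z)\ge r(z)/3$. For fixed $z$, all such $x$ lie within $4r(z)/L$ of $z$.
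Integrating \eqref{eq-osc2} and using Fubini's theorem, we get
\[
\int_\Sigma\omega^2\,dx\le\frac CL\int\zeta^2\,d(\Delta\Phi).
\]
The function $\zeta$ is $3$-Lipschitz and compactly supported, and $\zeta\le2r$.
On $\{\zeta>0\}$, \eqref{eq-majorant} gives $|\nabla\Phi-\pi|\le3r$. Since
$\nabla\cdot\pi\le d$, integration by parts yields
\[
\int\zeta^2\,d(\Delta\Phi)
=\int\zeta^2\,\nabla\cdot\pi\,dx-2\int\zeta\,\nabla\zeta\cdot(\nabla\Phi-\pi)\,dx
\le(4d+36)\int r^2\,dx .
\]
Now \eqref{eq-osc} follows from \eqref{eq-rL2} and the density bound on $\mu$.

\smallskip\noindent\emph{Step 3. A pointwise bound.}
Let $x$ be a point of differentiability of $\Phi$, and let $y\in\Omega$. Let
$\hat x$ be the proximal point of $\Phi$ at $x+y$, so that
$\hat y:=x+y-\hat x\in\partial\Phi(\hat x)$. Put $\ell=|x-\hat x|=|y-\hat y|$. As
in \cite{Car23}, adding the inequalities
\[
\Phi(x)\ge\Phi(\hat x)+\hat y\cdot(x-\hat x),\qquad
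\Psi(y)\ge\hat x\cdot y-\Phi(\hat x)
\]
gives $g(x,y)\ge\ell^2$. By \eqref{eq-majorant},
\[
|y-T(x)|\le\ell+|\hat y-T(x)|\le\ell+R(\hat x)+\ell+R(x)\le4\ell+2R(x).
\]
If $x\notin\Sigma$, then $R(x)\le2\tau(x)/M$. If $x\in\Sigma$ and $\ell\ge h(x)$,
then $R(x)\le2r(x)\le2L\ell$. If $x\in\Sigma$ and $\ell<h(x)$, then
$|\hat y-T(x)|\le\omega(x)$. In all three cases,
\[
|y-T(x)|\le5L\sqrt{g(x,y)}+4\tau(x)/M+\omega(x)\mathbf 1_\Sigma(x).
\]

\smallskip\noindent\emph{Step 4. Choice of parameters.}
We have $\tau(X)\le|X-T(X)|$. Squaring the last bound and using \eqref{eq-gap} and
\eqref{eq-osc}, we obtain
\[
\|Y-T(X)\|^2\le38L^2\bigl(\|X-Y\|^2-W^2\bigr)
+\Bigl(\frac{48}{M^2}+\frac{CM^{4d}}L\Bigr)W^2 .
\]
Choose first $M$ and then $L$ so that the last coefficient is at most $\eta^2$.
\end{proof}

The required density bound is a standard consequence of the concavity of
$\det^{1/d}$; compare \cite{McC97,AC11,ABCM16}.

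\begin{lemma}[Density bound after one step]\label{lem-density}
If the $i$th input has density at most $\beta_i$, then for every $\mu\in\Pac$ the
measure $G(\mu)$ has density at most
$\beta:=(\sum_i\lambda_i\beta_i^{-1/d})^{-d}$.
\end{lemma}

\begin{proof}
Let $m$ be the density of $\mu$, and let $\Phi_i$ be the convex potentials of the
optimal maps. By (F5), $\det\nabla^2\Phi_i\ge m/\beta_i$ holds $\mu$-almost
everywhere. By Minkowski's determinant inequality, $\Phi=\sum_i\lambda_i\Phi_i$
satisfies $\det\nabla^2\Phi\ge m/\beta>0$ at these points. The second part of (F5)
gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-global}]
We take $\kappa_0\le2$. By \eqref{eq-regular},
\begin{equation}\label{eq-alpha}
1/\kappa\le\sum_i\lambda_i\alpha_i\le1 .
\end{equation}
Each $\nabla\varphi_i$ is a $\kappa\alpha_i$-Lipschitz bijection of $\R^d$ with an
$\alpha_i^{-1}$-Lipschitz inverse. In particular, $\nu_i$ has density at most
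$b\alpha_i^{-d}$, so the exact inputs are a special case of the inputs
$\hat\nu_i$. Let $\hat G$ be the iteration map for the $\hat\nu_i$, and put
$\varepsilon=\sum_i\lambda_iW_2(\hat\nu_i,\nu_i)$.

\smallskip\noindent\emph{Step 1. Pulling back the plans.}
Let $X\sim\mu\in\Pac$ and $W=W_2(\mu,\mu^*)$. Define
\[
Z=T_{\mu\to\mu^*}(X),\qquad
\hat Z_i=(\nabla\varphi_i)^{-1}\bigl(T_{\mu\to\hat\nu_i}(X)\bigr),\qquad
X^+=\sum_i\lambda_i\nabla\varphi_i(\hat Z_i).
\]
Then $X^+\sim\hat G(\mu)$. Since $Z\in\Omega$ almost surely, we have
$Z=\sum_i\lambda_i\nabla\varphi_i(Z)$. Hence
\begin{equation}\label{eq-onestep}
W_2(\hat G(\mu),\mu^*)\le\|X^+-Z\|\le\kappa\sum_i\lambda_i\alpha_i\|\hat Z_i-Z\| .
\end{equation}
Let $\hat\mu_i$ be the law of $\hat Z_i$, and put $e_i=W_2(\hat\mu_i,\mu^*)$. Then
$\alpha_ie_i\le W_2(\hat\nu_i,\nu_i)$. The Bregman cost
\[
c_i(x,z)=\varphi_i(x)-\varphi_i(z)-\nabla\varphi_i(z)\cdot(x-z)
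\]
equals $-x\cdot\nabla\varphi_i(z)$ up to functions of a single variable. Therefore
$(X,\hat Z_i)$ minimizes $\E c_i$ among the couplings of $\mu$ and $\hat\mu_i$.
Since $\frac{\alpha_i}2|x-z|^2\le c_i(x,z)\le\frac{\kappa\alpha_i}2|x-z|^2$, it
follows that
\begin{equation}\label{eq-nearopt}
\|X-\hat Z_i\|\le\sqrt\kappa\,W_2(\mu,\hat\mu_i)\le\sqrt\kappa\,(W+e_i).
\end{equation}
The triangle inequality and \eqref{eq-alpha}--\eqref{eq-nearopt} give, for every
$\mu\in\Pac$,
\begin{equation}\label{eq-crude}
W_2(\hat G(\mu),\mu^*)\le\kappa(1+\sqrt\kappa)W+\kappa^{3/2}\varepsilon
\le5W+3\varepsilon .
\end{equation}

\smallskip\noindent\emph{Step 2. Contraction for bounded densities.}
Suppose that $\mu$ has density at most $2^d\Lambda^2a$. Put $\eta=\theta/4$, let
$K=K(d,2^d\Lambda^2,\eta)$ be the constant of Proposition~\ref{prop-stability},
and set
\[
\kappa_0=\min\{2,\,1+\eta^2/K\}.
\]
On an enlarged probability space, choose $Z_i\sim\mu^*$ with
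$\|Z_i-\hat Z_i\|=e_i$. By \eqref{eq-nearopt}, $\|X-Z_i\|\le\sqrt\kappa W+3e_i$.
Applying \eqref{eq-stability} to the coupling $(X,Z_i)$, and then Young's
inequality, gives
\[
\|Z_i-Z\|^2\le\eta^2W^2+K\bigl((\kappa-1)W^2+9We_i+9e_i^2\bigr)
\le4\eta^2W^2+Ce_i^2 .
\]
Thus $\|\hat Z_i-Z\|\le2\eta W+Ce_i$. By \eqref{eq-alpha} and \eqref{eq-onestep},
\begin{equation}\label{eq-contract}
W_2(\hat G(\mu),\mu^*)\le\|X^+-Z\|\le\theta W+C\varepsilon .
\end{equation}

\smallskip\noindent\emph{Step 3. Iteration.}
By Lemma~\ref{lem-density} and \eqref{eq-alpha}, each $\mu_k$ with $k\ge1$ has
density at most $\kappa^d\Lambda b\le2^d\Lambda^2a$. Use \eqref{eq-crude} for the
first step and \eqref{eq-contract} for all later steps. This gives
\[
W_2(\mu_k,\mu^*)\le5\theta^{k-1}W_2(\mu_0,\mu^*)
+\Bigl(3+\frac C{1-\theta}\Bigr)\varepsilon .
\]
For the exact inputs $\varepsilon=0$, so every fixed point in $\Pac$ equals
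$\mu^*$. The barycenter is such a fixed point \cite{AC11,ABCM16}.
\end{proof}

\section{Conclusion}\label{sec-conclusion}

We have shown that linear convergence of the barycenter iteration is not tied to
a parametric family. At a smooth regular fixed point, the fixed-point equation
removes the nonconvex part of the Hessian. What remains has a spectral gap on
every Sobolev space, and this gives the sharp local rate. For nearly isotropic
deformations, relative stability of optimal plans takes the place of
linearization and gives convergence from every absolutely continuous start.

\paragraph{Remaining cases.}
Our threshold $\kappa_0$ is very close to one in high dimension. We do not know
whether a regular barycenter with convex support attracts all of $\Pac$ when
$\kappa$ is large. In addition, regularity of the barycenter is an assumption,
except in the setting of Corollary~\ref{cor-open}. Some hypothesis is necessary,
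since \cite{ABCM16} gives inputs with several fixed points. Unbounded supports
would require weighted versions of (F1) and of
Proposition~\ref{prop-stability}.

{\small
\begin{thebibliography}{99}\setlength{\itemsep}{0pt}

\bibitem{AC11} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space.
\emph{SIAM J. Math. Anal.}, 43, 2011.

\bibitem{ACGS21} J.~Altschuler, S.~Chewi, P.~Gerber, and A.~Stromme. Averaging on
the Bures--Wasserstein manifold: dimension-free convergence of gradient descent.
\emph{NeurIPS}, 2021.

\bibitem{ABCM16} P.~C. \'Alvarez-Esteban, E.~del Barrio, J.~A. Cuesta-Albertos,
and C.~Matr\'an. A fixed-point approach to barycenters in Wasserstein space.
\emph{J. Math. Anal. Appl.}, 441, 2016.

\bibitem{AGS08} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in
Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.

\bibitem{BFRT25} J.~Backhoff, J.~Fontbona, G.~Rios, and F.~Tobar. Stochastic
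gradient descent for barycenters in Wasserstein space. \emph{J. Appl. Probab.},
2025.

\bibitem{BJR07} G.~Bouchitt\'e, C.~Jimenez, and M.~Rajesh. A new $L^\infty$
estimate in optimal mass transport. \emph{Proc. Amer. Math. Soc.}, 135, 2007.

\bibitem{BB74} J.~P. Bourguignon and H.~Brezis. Remarks on the Euler equation.
\emph{J. Funct. Anal.}, 15, 1974.

\bibitem{Bre91} Y.~Brenier. Polar factorization and monotone rearrangement of
vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44, 1991.

\bibitem{Car23} G.~Carlier. Fenchel--Young inequality with a remainder and
applications to convex duality and optimal transport. \emph{SIAM J. Optim.}, 33,
2023.

\bibitem{CDM25} G.~Carlier, A.~Delalande, and Q.~M\'erigot. Quantitative
stability of the pushforward operation by an optimal transport map.
\emph{Found. Comput. Math.}, 2025.

\bibitem{CEK21} G.~Carlier, K.~Eichinger, and A.~Kroshnin. Entropic-Wasserstein
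barycenters: PDE characterization, regularity, and CLT. \emph{SIAM J. Math.
Anal.}, 53, 2021.

\bibitem{CMRS20} S.~Chewi, T.~Maunu, P.~Rigollet, and A.~Stromme. Gradient
descent algorithms for Bures--Wasserstein barycenters. \emph{COLT}, 2020.

\bibitem{Chz20} E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto, and M.~Pontil. Fair
regression with Wasserstein barycenters. \emph{NeurIPS}, 2020.

\bibitem{CD14} M.~Cuturi and A.~Doucet. Fast computation of Wasserstein
barycenters. \emph{ICML}, 2014.

\bibitem{EM70} D.~Ebin and J.~Marsden. Groups of diffeomorphisms and the motion
of an incompressible fluid. \emph{Ann. of Math.}, 92, 1970.

\bibitem{EG92} L.~C. Evans and R.~Gariepy. \emph{Measure Theory and Fine
Properties of Functions}. CRC Press, 1992.

\bibitem{FG15} N.~Fournier and A.~Guillin. On the rate of convergence in
Wasserstein distance of the empirical measure. \emph{Probab. Theory Related
Fields}, 162, 2015.

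\bibitem{Gig11} N.~Gigli. On H\"older continuity-in-time of the optimal transport
map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.}, 54, 2011.

\bibitem{KELB22} A.~Korotin, V.~Egiazarian, L.~Li, and E.~Burnaev. Wasserstein
iterative networks for barycenter estimation. \emph{NeurIPS}, 2022.

\bibitem{LLM09} A.~Lewis, D.~R. Luke, and J.~Malick. Local linear convergence for
alternating and averaged nonconvex projections. \emph{Found. Comput. Math.}, 9,
2009.

\bibitem{LN21} W.~Li and R.~Nochetto. Quantitative stability and error estimates
for optimal transport plans. \emph{IMA J. Numer. Anal.}, 41, 2021.

\bibitem{Loe05} G.~Loeper. On the regularity of the polar factorization for time
dependent maps. \emph{Calc. Var. Partial Differential Equations}, 22, 2005.

\bibitem{McC97} R.~McCann. A convexity principle for interacting gases.
\emph{Adv. Math.}, 128, 1997.

\bibitem{McL00} W.~McLean. \emph{Strongly Elliptic Systems and Boundary Integral
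Equations}. Cambridge University Press, 2000.

\bibitem{SSMC26} G.~Seo, M.~Shin, P.~Monmarch\'e, and B.~Choi. Local exponential
stability of mean-field Langevin descent--ascent and associated particle system.
arXiv preprint, 2026.

\bibitem{Sra26} S.~Sra. The $p$-Bures--Wasserstein distance via $3\times3$ block
matrices (with application to $p$-Bures--Wasserstein barycenters).
arXiv:2610.15889, 2026.

\bibitem{SLD18} S.~Srivastava, C.~Li, and D.~Dunson. Scalable Bayes via
barycenter in Wasserstein space. \emph{J. Mach. Learn. Res.}, 19, 2018.

\bibitem{Ste70} E.~M. Stein. \emph{Singular Integrals and Differentiability
Properties of Functions}. Princeton University Press, 1970.

\bibitem{TDG25} E.~Tanguy, J.~Delon, and N.~Gozlan. Computing barycentres of
measures for generic transport costs. arXiv preprint, 2025.

\bibitem{WC26} G.~Wang and L.~Chizat. Local convergence of mean-field Langevin
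dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999, 2026.

\bibitem{XZC26} P.~Xu, C.~Zhu, and X.~Chen. A unified approach for computing
Wasserstein barycenters of discrete and continuous measures. arXiv:2605.11270,
2026.

\bibitem{YZ26} J.~Yang and Y.~Zhang. Gaussian-restricted barycenters for
KL-unbalanced optimal transport: variational theory and fixed-point convergence.
arXiv:2609.02870, 2026.

\bibitem{ZP19} Y.~Zemel and V.~Panaretos. Fr\'echet means and Procrustes analysis
in Wasserstein space. \emph{Bernoulli}, 25, 2019.

\end{thebibliography}}

\appendix

\section{Preliminaries for the convergence analysis}\label{app-prelim}

\subsection{Elliptic estimates and diffeomorphisms}

Here $\Omega$ is a smooth bounded connected domain, and $s>d/2+1$ is an integer.

\begin{description}
\item[(F1)] \emph{Conormal problems} (Lax--Milgram and
\cite[Theorems~4.16 and~4.18]{McL00}). Let $\mathcal A$ be a smooth field on
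$\overline\Omega$ of linear maps of $(\C^d)^n$, with
$\operatorname{Re}(\mathcal Ap\cdot\bar p)\ge c|p|^2$ for some $c>0$. Let $k\ge0$
be an integer and $\Xi\in H^k(\Omega;(\C^d)^n)$. Then there is
$g\in H^1(\Omega;\C^n)$, unique up to constants, with
\[
\int_\Omega(\mathcal A\nabla g-\Xi)\cdot\nabla\bar\chi\,dx=0
\qquad\text{for all }\chi\in H^1(\Omega;\C^n).
\]
It satisfies $\|\nabla g\|_{H^k}\le C\|\Xi\|_{H^k}$. In our applications the
weight $\rho$ is absorbed into $\mathcal A$ and $\Xi$.

\item[(F2)] \emph{Div--curl estimate} \cite{BB74}. A smooth vector field $w$ that
is tangent to $\partial\Omega$ satisfies
\[
\|w\|_{H^s}\le C\bigl(\|\nabla\cdot w\|_{H^{s-1}}
+\|\nabla w-(\nabla w)^\top\|_{H^{s-1}}+\|w\|_{H^{s-1}}\bigr).
\]

\item[(F3)] \emph{Volume-preserving maps and composition} \cite{EM70,BB74}. Let
$\rho\in C^\infty(\overline\Omega)$ be positive. Near $\id$, the $H^s$
diffeomorphisms of $\overline\Omega$ that preserve $\rho\,dx$ form a smooth
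submanifold of $H^s(\Omega;\R^d)$. Its tangent space at $\id$ is $\cV^s$.
Moreover, the map $(R,Z)\mapsto R\circ Z$ is $C^1$ from
$C_b^{s+2}(\R^d;\R^d)\times H^s$ to $H^s$. Only the values of $R$ near the range of
$Z$ matter, so $R$ need not be bounded.
\end{description}

\subsection{Convex potentials}

\begin{description}
\item[(F4)] \emph{Oscillation of the subdifferential.} For convex
$\Phi:\R^d\to\R$,
\[
\diam\partial\Phi(B_h(x))\le C_d\,h^{1-d}\,\Delta\Phi(B_{3h}(x)).
\]
Indeed, for any affine function $l$, the Lipschitz constant of $\Phi-l$ on
$B_h(x)$ is at most $C_dh^{-d-1}\int_{B_{3h}(x)}|\Phi-l|$
\cite[Section~6.3]{EG92}. By the Poincar\'e inequalities in $W^{1,1}$ and $BV$,
some $l$ makes this integral at most $C_dh^2|\nabla^2\Phi|(B_{3h}(x))$. Finally,
$|\nabla^2\Phi|\le\Delta\Phi$ by convexity.

\item[(F5)] \emph{Change of variables} (\cite[Theorem~4.4]{McC97} and
\cite[Lemma~5.5.3]{AGS08}). Let $\mu$ have density $m$. Let $\Phi$ be convex and
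finite $\mu$-almost everywhere, with Alexandrov Hessian $\nabla^2\Phi$. If
$(\nabla\Phi)_\#\mu$ has a density $m'$, then
$m=(m'\circ\nabla\Phi)\det\nabla^2\Phi$ holds $\mu$-almost everywhere. Conversely,
if $\det\nabla^2\Phi>0$ holds $\mu$-almost everywhere, then $(\nabla\Phi)_\#\mu$
has a density, given by this formula.
\end{description}

\section{Supplementary proofs and discussion}

\subsection{An open set of inputs}

\begin{proof}[Proof of Corollary~\ref{cor-open}]
Let $\Omega_0$ be the domain of $\nu$. We use the notation of
Section~\ref{sec-local}, with $(\nu,\Omega_0)$ in place of $(\mu^*,\Omega)$ and
with $\varphi(x)=|x|^2/2$. Apply the implicit function theorem, as in Step~2 of
Lemma~\ref{lem-diff}, to the equation $B(X,R\circ Z)=0$, treating
$R\in\id+C_b^{s+2}$ as a parameter. This gives a $C^1$ map $Y(X,R)=R\circ Z(X,R)$
near $(\id,\id)$ with
\[
B(X,Y(X,R))=0,\qquad Y(X,R)_\#\nu=R_\#\nu,\qquad
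Y(\id,\id)=\id,\qquad D_XY(\id,\id)=P .
\]
Consider the map
\[
\xi\longmapsto(I-P)\sum_i\lambda_i\bigl(Y(\id+\xi,R_i)-\id\bigr)
\]
on $\cT^s$. Its value at $0$ is $O(\varepsilon)$. Since $(I-P)P=0$, it is
$\frac12$-Lipschitz on a small ball when $\varepsilon$ is small. These bounds are
uniform in $N$ and in the weights, because the map is a convex combination. It
therefore has a fixed point $\xi$ with $\|\xi\|_{H^s}=O(\varepsilon)$.

Put $X=\id+\xi$, $Y_i=Y(X,R_i)$ and $e=\sum_i\lambda_iY_i-X$. The fixed-point
equation says that $e\in\cV$. We also have $B(X,e)=0$, because $B(X,X)=0$.
Consequently,
\[
0=\int(\nabla X)^\top e\cdot e\,d\nu\ge\frac12\int|e|^2\,d\nu ,
\]
and so $X=\sum_i\lambda_iY_i$.

Let $\mu^*=X_\#\nu$ and $\Omega=X(\Omega_0)$. Since $H^s\hookrightarrow C^2$ and
$\Omega_0$ is uniformly convex, $\Omega$ is convex for small $\varepsilon$. The
density and shape conditions of Theorem~\ref{thm-global} hold with a constant
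$\Lambda$ that depends only on $\nu$.

Since $B(X,Y_i)=0$, we can write $(\nabla X)^\top Y_i=\nabla u_i$. The function
$\varphi_i=u_i\circ X^{-1}$ on $\Omega$ has gradient $Y_i\circ X^{-1}$. These
gradients push $\mu^*$ to $\nu_i$, they average to $\id$, and they are within
$O(\varepsilon)$ of $\id$ in $C^1$. As $\Omega$ is convex, Whitney's theorem
\cite[Ch.~VI, Theorem~4]{Ste70} extends $\varphi_i-|x|^2/2$ to $\R^d$ with an
$O(\varepsilon)$-Lipschitz gradient. Thus $\mu^*$ is a $\kappa$-regular fixed point
with $\kappa=1+O(\varepsilon)$, and Theorem~\ref{thm-global} applies.
\end{proof}

\subsection{Sharpness, the PL inequality, and sampling error}

\begin{remark}[The rate $q$ is attained]\label{rem-sharp}
Let $\mu^*$ be uniform on the unit disk in $\R^2$, and let
$c=(\kappa-1)/(\kappa+1)$. Take $\lambda_1=\lambda_2=\frac12$ and
$\nu_i=(A_i)_\#\mu^*$, where $A_1=\operatorname{diag}(1+c,1-c)$ and
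$A_2=\operatorname{diag}(1-c,1+c)$. Then $\mu^*$ is a $\kappa$-regular barycenter.
For $|t|<p$, put
\[
X=\begin{pmatrix}p&t\\t&p\end{pmatrix},\qquad
O=\frac1{\sqrt{p^2+c^2t^2}}\begin{pmatrix}p&ct\\-ct&p\end{pmatrix}.
\]
The matrices $XA_1O$ and $XA_2O^\top$ are symmetric, with positive trace and
determinant. Hence $A_1OX^{-1}$ and $A_2O^\top X^{-1}$ are symmetric and positive
definite. Since $O$ is a rotation, they are the optimal maps from $X_\#\mu^*$ to
$\nu_1$ and $\nu_2$. One iteration therefore replaces $X$ by
\[
\tfrac12\bigl(A_1O+A_2O^\top\bigr)
=\frac1{\sqrt{p^2+qt^2}}\begin{pmatrix}p&qt\\qt&p\end{pmatrix}.
\]
It follows that $t_k/p_k=q^kt_0/p_0$ and $p_k\to1$. Since
$W_2^2(\mu_k,\mu^*)=\frac12\bigl((p_k-1)^2+t_k^2\bigr)$, the bound
\eqref{eq-local} fails for every $\theta<q$.
\end{remark}

\begin{remark}[PL inequality]\label{rem-PL}
Assume the hypotheses of Theorem~\ref{thm-global}, with exact inputs. Let
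$\mu\in\Pac$ have density at most $2^d\Lambda^2a$, as every iterate does after the
first step. In the notation of the proof, \eqref{eq-contract} gives
$\|X-X^+\|\ge(1-\theta)W$. The fixed-point equation gives
\[
F(\mu)\le\frac12\sum_i\lambda_i\|X-\nabla\varphi_i(Z)\|^2=F(\mu^*)+\frac12W^2 .
\]
Combining the two,
\[
F(\mu)-F(\mu^*)\le\frac1{2(1-\theta)^2}
\Bigl\|\id-\sum_i\lambda_iT_{\mu\to\nu_i}\Bigr\|_{L^2(\mu)}^2 .
\]
\end{remark}

\begin{remark}[Sampling error]\label{rem-sampling}
Suppose that $n$ independent samples of each $\nu_i$ are given, and take
$\Lambda\ge2$. Let $\hat\nu_i$ be the histogram on cubes of side $h_i$, where
$b\alpha_i^{-d}h_i^d=6(\log n)/n$. By the Chernoff bound, a given cube receives
more than $12\log n$ points with probability at most $n^{-2}$. Only $O(n)$ cubes
meet the support of each input. The density condition of
Theorem~\ref{thm-global} thus holds with probability $1-O(N/n)$.

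The histogram is within $\sqrt d\,h_i$ of the empirical measure in $W_2$. For
$d>4$, the empirical measure has expected $W_2$ error $O(n^{-1/d})$ \cite{FG15}.
Hence $O(\log n)$ iterations, from any fixed $\mu_0\in\Pac$, reach the barycenter
up to an error of order $((\log n)/n)^{1/d}$ in probability.
\end{remark}

\end{document}
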